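\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Ar}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{\bf A Short Proof of the Convergence Theorem for\\ State Reversion over Signed Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the state-reversion model, each node averages its own state with the states of its friends and the negated states of its enemies. The interacting arcs are drawn, independently over time, from a deterministic sequence of signed digraphs. A theorem of Shi, Proutiere, Johansson, Baras and Johansson says that the states converge almost surely if the weights are small, every available arc acts with probability bounded away from zero, and the digraphs are jointly strongly connected over windows of fixed length. We derive this theorem from one elementary inequality: the expected disagreement on an arc is at most a constant times the expected decrease of the maximum norm over a fixed number of steps. The inequality telescopes, so under the same assumptions each trajectory has finite expected length. It also gives the description of the limit by structural balance.
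\end{abstract}

{\bf Keywords.} Signed networks, Random graphs, Almost sure convergence, Structural balance

\section{Introduction}

\subsection{Motivation}

Repeated averaging is a basic model of how opinions form in a group \cite{degroot}. To account for hostility, Altafini \cite{altafini} attached a sign to each link and let a node move toward the negative of an enemy's state. On a fixed strongly connected graph, the nodes then settle at two opposite values if the graph is structurally balanced \cite{harary}, and at zero otherwise.

Shi, Proutiere, Johansson, Baras and Johansson \cite{shi13,shi15} studied this rule when the graph and its signs change over time and the interactions are random. Their main convergence result \cite[Theorem~1]{shi13} gives almost sure convergence for small weights, under uniform conditions on connectivity and sampling, with no condition on the signs. Its proof has two stages. Four lemmas, the last of them a contradiction argument with random times, show that the absolute values of the states have a common limit. A crossing argument then shows that no state oscillates between that limit and its negative.

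For deterministic switching, several methods are now available: direct estimates on absolute values \cite{meng}, lifting to an unsigned network of twice the size \cite{hendrickx,liu}, and recurrent averaging inequalities \cite{pc,pcc}. These results need connectivity or reciprocity that is uniform in time, so they cannot simply be applied to each sample path. A random network may have arbitrarily long stretches in which a node listens to others and is not heard. The survey \cite{sab} treats random interactions in the special case of gossiping. Another route to the general theorem is to combine lifting with the theory of Touri and Nedi\'c \cite[Theorem~4]{tn}. That theory uses a uniformly positive absolute probability sequence and a time-varying quadratic Lyapunov function, followed by a further argument that passes from summable \emph{squared} disagreements to convergence.

\subsection{Contribution}

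We prove the theorem in one stage, by showing that the disagreements themselves are summable. The starting point is the identity
\begin{equation}\label{eq:id}
|a+a'|+|a-a'|=2\max\{|a|,|a'|\},\qquad a,a'\in\mathbb{R}.
\end{equation}
It shows that a node which averages two different numbers falls below the current maximum modulus by an amount proportional to their difference. With probability bounded away from zero, this loss reaches every node within a fixed time and lowers the maximum. The total decrease of the maximum is finite, and therefore so is the expected distance traveled by each node.

All times in the proof are deterministic. It needs no preliminary consensus of absolute values, no analysis of sign changes, and no convergence theorem for martingales or matrix products. It gives Theorem~1 of \cite{shi13} under all of that theorem's original parameter values, with an explicit bound on the expected length of the trajectories. The description of the limit in \cite[Theorem~2]{shi13} follows from the same inequality; Remark~\ref{rem:split} explains how the two camps in that statement must be chosen. We do not consider the divergence results of \cite{shi13} or its relative-state-reversion model.

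Two of the ingredients are borrowed. Spreading a loss through the network, one new node per window, is standard in consensus theory and is used in \cite[Lemmas~2--4]{shi13}. Bounding the length of a step by the decrease of a norm is the idea behind the $\ell$-paracontracting matrices of Beyn and Elsner \cite{be}, and our estimate is a delayed, averaged form of their condition. Sums and integrals of disagreements also appear in Chazelle's total $s$-energy \cite{chazelle} and in the study of cut-balanced systems \cite{ht,pmc}. What we add is the use of \eqref{eq:id} to join the two ingredients in the signed random setting.

\subsection{Paper Organization}

Section~2 recalls the model. Section~3 states the results, proves the one lemma they need, and deduces them from it. Section~4 concludes.

\subsection*{Notation}

Digraphs have no loops or multiple arcs, and $(i,j)$ is the arc from $i$ to $j$. In a strongly connected digraph, some arc leaves each nonempty proper subset of the nodes. We write $\|x\|_\infty=\max_i|x_i|$, and $\mathbf{1}_A$ for the indicator of an event $A$.

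\section{The Network and Its Updates}

The model is that of \cite{shi13}.

\subsection{Signed Graphs and Random Interactions}

Let $\V=\{1,\dots,n\}$ with $n\ge2$. For each $t=0,1,\dots$ we are given a deterministic digraph $\G_t=(\V,\Ar_t)$ and a deterministic sign $\sigma_{ij}(t)\in\{+1,-1\}$ for each $(i,j)\in\Ar_t$.

At time $t$, a random subset $E_t\subseteq\Ar_t$ is selected. Two Bernoulli variables $B_t$ and $D_t$, with means $b_t$ and $d_t$, decide whether attention is paid to positive and to negative arcs, respectively. The objects $E_t,B_t,D_t$, $t\ge0$, are mutually independent. Within a single $E_t$, the arcs may depend on each other in any way.

We call an arc \emph{active} at time $t$ if it lies in $E_t$ and either it is positive and $B_t=1$, or it is negative and $D_t=1$.

\subsection{Node Updates}

Fix weights $\alpha,\beta>0$ and an initial state $s(0)\in\mathbb{R}^n$. For $(i,j)\in\Ar_t$, let $w_{ij}(t)$ be $\alpha$ if the arc is active and positive, $\beta$ if it is active and negative, and $0$ otherwise. The \emph{state-reversion model} is the recursion
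\begin{equation}\label{eq:model}
s_j(t+1)=s_j(t)+\sum_{i:\,(i,j)\in\Ar_t}w_{ij}(t)\big(\sigma_{ij}(t)s_i(t)-s_j(t)\big),\qquad j\in\V.
\end{equation}

\section{Convergence of the State-Reversion Model}

\subsection{Main Results}

We use the sampling and connectivity assumptions of \cite{shi13}.

\medskip
\noindent{\bf A1.} For some $p_\ast>0$, every $t\ge0$ and every $(i,j)\in\Ar_t$ satisfy $\Pb\big((i,j)\in E_t\big)\ge p_\ast$.

\medskip
\noindent{\bf A2.} For some integer $K\ge1$, each of the digraphs $(\V,\Ar_t\cup\dots\cup\Ar_{t+K-1})$, $t\ge0$, is strongly connected.

\medskip
Set
\[
\eta=\min\big\{\alpha,\ \beta,\ 1-(n-1)\max\{\alpha,\beta\}\big\},\qquad
q=p_\ast\inf_{t\ge0}\min\{b_t,d_t\},\qquad
L=(n-1)K+1.
\]

\begin{thm}\label{thm:main}
Let A1 and A2 hold, let $0<\alpha,\beta<1/(n-1)$, and let $b_t$ and $d_t$ be bounded away from zero. Then for every $s(0)$ and every $j\in\V$,
\begin{equation}\label{eq:length}
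\Ex\sum_{t=0}^\infty|s_j(t+1)-s_j(t)|\le\frac{L}{q^n\eta^L}\,\|s(0)\|_\infty<\infty.
\end{equation}
In particular, $s(t)$ converges almost surely to a finite limit $s^\ast$.
\end{thm}

Theorem~1 of \cite{shi13} is the convergence assertion for $\alpha,\beta>0$ with $\alpha+\beta\le1/(n-1)$ and for constant attentions $b_t\equiv b$, $d_t\equiv d$ in $(0,1)$. These conditions imply ours. This includes the endpoint $\alpha+\beta=1/(n-1)$, where the constant $1-(\alpha+\beta)(n-1)$ used in the original proof vanishes, and which the journal version \cite{shi15} excludes. Similar relaxations of the conditions on attentions and weights are noted in \cite[Remark~10]{shi15} and, for deterministic networks, in \cite{sab}.

The form of the limit is decided by the signed arcs that keep returning.

\begin{defn}
A triple $(i,j,\sigma)$ is a \emph{recurrent arc} if $(i,j)\in\Ar_t$ and $\sigma_{ij}(t)=\sigma$ for infinitely many $t$. A vector $z\in\{+1,-1\}^n$ is \emph{balancing} if $z_j=\sigma z_i$ for every recurrent arc $(i,j,\sigma)$.
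\end{defn}

\begin{thm}\label{thm:limit}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold for every $s(0)$.

(i) If $z$ is balancing, then $s^\ast=y_\ast z$ almost surely, for a random variable $y_\ast$ with $|y_\ast|\le\|s(0)\|_\infty$.

(ii) If there is no balancing vector, then $s^\ast=0$ almost surely.
\end{thm}

If no arc ever changes sign, the total graph $\G_\ast=(\V,\bigcup_t\Ar_t)$ is a signed digraph. Call a partition of $\V$ into two nonempty sets \emph{separating} if every negative arc of $\G_\ast$ joins the two sets. In \cite{shi13}, $\G_\ast$ is called strongly balanced when such a partition exists. Theorem~2 of that paper takes the following form.

\begin{cor}\label{cor:balance}
In addition to the hypotheses of Theorem~\ref{thm:main}, suppose that no arc changes sign, that $\G_\ast$ has a negative arc, and that all its negative arcs are recurrent.

(i) If $\G_\ast$ is strongly balanced, there are a deterministic separating partition $\V_1,\V_2$ and a random variable $y_\ast$ with $|y_\ast|\le\|s(0)\|_\infty$ such that, almost surely, $s^\ast$ equals $y_\ast$ on $\V_1$ and $-y_\ast$ on $\V_2$. If some separating partition is crossed by no positive arc, as in the classical notion of balance, then that partition can be used.

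(ii) If $\G_\ast$ is not strongly balanced, then $s^\ast=0$ almost surely.
\end{cor}

\begin{remark}\label{rem:split}
The partition in (i) cannot be an arbitrary separating one. Take the fixed graph on three nodes with negative arcs $(1,2),(2,1)$ and positive arcs $(2,3),(3,2)$. The state $(1,-1,-1)$ never moves. The partition $\{1,3\},\{2\}$ is separating, but nodes $1$ and $3$ have different limits.
\end{remark}

\subsection{Supporting Lemma}

From now on the hypotheses of Theorem~\ref{thm:main} are in force, so that $\eta,q>0$. Each arc of $\Ar_t$ is active at time $t$ with probability at least $q$. Since at most $n-1$ arcs enter a node, \eqref{eq:model} has the following property.

\begin{itemize}
\item[(C)] The state $s_j(t+1)$ is a convex combination of $s_j(t)$ and of the numbers $\sigma_{ij}(t)s_i(t)$ for which $(i,j)$ is active at time $t$. Every coefficient is at least $\eta$.
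\end{itemize}

In particular, $M(t)=\|s(t)\|_\infty$ is nonincreasing. Define the \emph{disagreement} on an arc $(i,j)\in\Ar_t$ by
\[
\Delta_{ij}(t)=|s_j(t)-\sigma_{ij}(t)s_i(t)|.
\]

\begin{lem}\label{lem:key}
For every $t\ge0$ and every $(i,j)\in\Ar_t$,
\[
q^n\eta^L\,\Ex\,\Delta_{ij}(t)\le\Ex\big[M(t)-M(t+L)\big].
\]
\end{lem}

\noindent{\it Proof.} Fix $t$ and $(i,j)$. For $\tau\ge t$ and $k\in\V$, put $u_k(\tau)=M(t)-|s_k(\tau)|\ge0$.

Suppose $(i,j)$ is active at time $t$, and let $a=s_j(t)$ and $a'=\sigma_{ij}(t)s_i(t)$. By (C) and \eqref{eq:id},
\[
|s_j(t+1)|\le\eta|a+a'|+(1-2\eta)M(t)\le M(t)-\eta|a-a'|,
\]
that is,
\begin{equation}\label{eq:create}
u_j(t+1)\ge\eta\,\Delta_{ij}(t).
\end{equation}
Next, let $\tau\ge t$, and suppose that $l=k$ or that $(k,l)$ is active at time $\tau$. Then (C) gives $|s_l(\tau+1)|\le\eta|s_k(\tau)|+(1-\eta)M(t)$, that is,
\begin{equation}\label{eq:spread}
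u_l(\tau+1)\ge\eta\,u_k(\tau).
\end{equation}

Divide the times $t+1,\dots,t+L-1$ into $n-1$ consecutive windows of length $K$, and start with $S=\{j\}$. In each window in turn, use A2 to choose a time $\tau$ and an arc of $\Ar_\tau$ leaving $S$, and add the head of that arc to $S$. After the last window, $S=\V$. These choices are deterministic. Let $A$ be the event that $(i,j)$ is active at time $t$ and each chosen arc is active at its chosen time. It involves one arc at each of $n$ distinct times, none earlier than $t$. Hence $\Pb(A)\ge q^n$, and $A$ is independent of $s(t)$.

On $A$, every node $k$ is reached from $j$ by a walk which, at each of the times $t+1,\dots,t+L-1$, either stays put or follows an active arc. Applying \eqref{eq:create} once, and then \eqref{eq:spread} at each of these $L-1$ times, gives $u_k(t+L)\ge\eta^L\Delta_{ij}(t)$. Therefore
\[
M(t)-M(t+L)=\min_{k\in\V}u_k(t+L)\ge\eta^L\Delta_{ij}(t)\,\mathbf{1}_A .
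\]
Since $\Delta_{ij}(t)$ is a function of $s(t)$, taking expectations proves the lemma. \hfill$\blacksquare$

\subsection{Proofs of the Main Results}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

The sum in \eqref{eq:model} has at most $n-1$ terms, and each weight is at most $1/(n-1)$. So Lemma~\ref{lem:key} gives
\[
\Ex|s_j(t+1)-s_j(t)|\le\frac1{n-1}\sum_{i:\,(i,j)\in\Ar_t}\Ex\,\Delta_{ij}(t)\le\frac{\Ex[M(t)-M(t+L)]}{q^n\eta^L}.
\]
By telescoping,
\begin{equation}\label{eq:tel}
\sum_{t=0}^\infty\big(M(t)-M(t+L)\big)\le M(0)+\dots+M(L-1)\le L\,M(0).
\end{equation}
This proves \eqref{eq:length}. The increments of $s_j(t)$ are thus absolutely summable almost surely, so $s_j(t)$ converges almost surely. \hfill$\blacksquare$

\subsubsection*{Proof of Theorem~\ref{thm:limit}}

Let $(i,j,\sigma)$ be recurrent, and let $t\to\infty$ through the times at which it is present. By Lemma~\ref{lem:key} and \eqref{eq:tel}, $\Ex|s_j(t)-\sigma s_i(t)|\to0$. Bounded convergence then shows that, almost surely,
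\begin{equation}\label{eq:rel}
s_j^\ast=\sigma s_i^\ast\quad\text{for every recurrent arc }(i,j,\sigma).
\end{equation}
There are finitely many triples, so after some time only recurrent arcs appear. By A2, the recurrent arcs therefore connect $\V$.

If $z$ is balancing, \eqref{eq:rel} gives $z_js_j^\ast=z_is_i^\ast$ along every recurrent arc. Hence all the $z_is_i^\ast$ have a common value $y_\ast$, and $|y_\ast|\le M(0)$. This is (i).

In any case, \eqref{eq:rel} makes all the $|s_i^\ast|$ equal. At an outcome where \eqref{eq:rel} holds and $s^\ast\ne0$, the signs of the $s_i^\ast$ thus form a balancing vector. This gives (ii). \hfill$\blacksquare$

\subsubsection*{Proof of Corollary~\ref{cor:balance}}

Suppose a balancing vector exists. Its two level sets form a separating partition, because there is a negative arc and every negative arc is recurrent. We are then in case (i), and Theorem~\ref{thm:limit}(i) gives the claim. If no balancing vector exists, then $s^\ast=0$ almost surely, which gives (ii), and also (i) with $y_\ast=0$. Finally, if a separating partition $\V_1,\V_2$ is crossed by no positive arc, the vector equal to $1$ on $\V_1$ and $-1$ on $\V_2$ is balancing. \hfill$\blacksquare$

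\section{Conclusions}

Under A1 and A2, with weights below $1/(n-1)$ and attentions bounded away from zero, the expected disagreement on each arc is controlled by the expected decrease of the maximum norm. This one estimate gives finite expected length, almost sure convergence and the form of the limit. We have not tried to optimize the constant in \eqref{eq:length}, and its best dependence on $n$ and $K$ is not determined here.

\begin{thebibliography}{99}

\bibitem{degroot} M. H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, pp.~118--121, 1974.

\bibitem{altafini} C. Altafini, ``Consensus problems on networks with antagonistic interactions,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~4, pp.~935--946, 2013.

\bibitem{harary} D. Cartwright and F. Harary, ``Structural balance: a generalization of Heider's theory,'' \emph{Psychological Review}, vol.~63, pp.~277--293, 1956.

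\bibitem{shi13} G. Shi, A. Proutiere, M. Johansson, J. S. Baras, and K. H. Johansson, ``Emergent behaviors over signed random networks in dynamical environments,'' arXiv:1309.5488, 2013.

\bibitem{shi15} G. Shi, A. Proutiere, M. Johansson, J. S. Baras, and K. H. Johansson, ``Emergent behaviors over signed random dynamical networks: state-flipping model,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~2, no.~2, pp.~142--153, 2015. Numbering as in arXiv:1411.0074.

\bibitem{meng} Z. Meng, G. Shi, K. H. Johansson, M. Cao, and Y. Hong, ``Behaviors of networks with antagonistic interactions and switching topologies,'' \emph{Automatica}, vol.~73, pp.~110--116, 2016.

\bibitem{hendrickx} J. M. Hendrickx, ``A lifting approach to models of opinion dynamics with antagonisms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014, pp.~2118--2123.

\bibitem{liu} J. Liu, X. Chen, T. Ba\c{s}ar, and M. A. Belabbas, ``Exponential convergence of the discrete-time Altafini model,'' arXiv:1512.07150, 2015.

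\bibitem{pc} A. V. Proskurnikov and M. Cao, ``Modulus consensus in discrete-time signed networks and properties of special recurrent inequalities,'' arXiv:1703.06853, 2017.

\bibitem{pcc} A. V. Proskurnikov, G. C. Calafiore, and M. Cao, ``Recurrent averaging inequalities in multi-agent control and social dynamics modeling,'' arXiv:1910.14465, 2019.

\bibitem{sab} G. Shi, C. Altafini, and J. S. Baras, ``Dynamics over signed networks,'' \emph{SIAM Review}, vol.~61, no.~2, 2019. arXiv:1706.03362.

\bibitem{tn} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~2, 2014. Numbering as in arXiv:1110.1751.

\bibitem{be} W.-J. Beyn and L. Elsner, ``Infinite products and paracontracting matrices,'' \emph{Electron. J. Linear Algebra}, vol.~2, pp.~1--8, 1997.

\bibitem{chazelle} B. Chazelle, ``The total $s$-energy of a multiagent system,'' \emph{SIAM J. Control Optim.}, vol.~49, no.~4, 2011. arXiv:1004.1447.

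\bibitem{ht} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, pp.~214--218, 2013.

\bibitem{pmc} A. V. Proskurnikov, A. Matveev, and M. Cao, ``Opinion dynamics in social networks with hostile camps: consensus vs. polarization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~6, pp.~1524--1536, 2016.

\end{thebibliography}

\end{document}
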